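\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Or}{\mathcal{O}_{\K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Poly}{\mathsf{Poly}}
\newcommand{\Width}{\mathsf{Width}}
\newcommand{\Dim}{\mathsf{Dim}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The $T^{2/3}$ Barrier in Projection-free Online Learning}
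\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one linear optimization per round, the worst-case regret of online convex optimization is now known to be $T^{3/4}$. The faster rate $T^{2/3}$ has been obtained in two situations: for smooth losses, at a price that depends on the complexity of the decision set, and for strongly convex losses. The existing lower bounds do not say whether these assumptions allow more.

We show that they do not, even in combination. Every randomized learner suffers regret $\Omega(T^{2/3})$ on a polytope with $\mathrm{poly}(T)$ vertices when all losses are squared distances. More generally, we determine the minimax regret against adaptive adversaries for polytopes with $N$ vertices and for sets of Gaussian width $w$. Up to logarithmic factors in $T$ it is $\min\{w^{1/3}T^{2/3},T^{3/4}\}$, with $w=\sqrt{\log N}$ for polytopes, whether or not the losses are smooth. For strongly convex losses in dimension $d$ it is $\min\{d,T^{2/3}\}$.
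\end{abstract}

\section{Introduction}

A projection-free learner reaches its decision set only by maximizing linear functions over it. Such steps are often much cheaper than projections, and the basic question of the area is how much regret they cost. Projected gradient descent has regret $\sqrt T$ after $T$ rounds, and $\log T$ when the losses are strongly convex. Online Frank-Wolfe, which solves one linear problem per round, has regret $T^{3/4}$ \citep{HK12}. Three recent papers prove that $T^{3/4}$ is optimal on the worst set in high dimension \citep{Sin26,Agg26,WGKT26}.

Two kinds of structure are known to lead to a better exponent. \citet{HM20} obtained $T^{2/3}$ for smooth losses by perturbing the leader at random, and paid a factor that grows with the dimension. They asked whether their rate is tight. \citet{WZ21} and \citet{KG21} obtained $T^{2/3}$ for strongly convex losses on every set.

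There were reasons to expect much more in both cases. For linear losses, the price of a Gaussian perturbation is only the Gaussian width of the set, so one linear optimization per round gives regret $\tilde O(\sqrt T)$ on any polytope with polynomially many vertices \citep{KV05,ALST14}. One could hope for the same with smooth losses. For strongly convex losses, the gap between $T^{2/3}$ and $\log T$ is exponential. This paper shows that neither gap can be narrowed.

\subsection{Our Results}

The following summarizes our bounds for learners that make one linear optimization per round against an adaptive adversary. Section~\ref{sec:main} gives the exact statements.

\begin{theorem}[informal]
Every learner has expected regret $\Omega(T^{2/3})$ on some polytope with $\mathrm{poly}(T)$ vertices, even if each loss has the form $\frac12\|x-z_t\|^2$. Moreover, the rates in Table~\ref{tab} are minimax optimal, for smooth and for non-smooth losses alike.
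\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Losses & Sets & Minimax regret & Upper bound & Lower bound\\
\hline
Convex & $N$ vertices & $\tilde\Theta(\min\{(\log N)^{1/6}T^{2/3},T^{3/4}\})$ & \textbf{here}$^*$ & \textbf{here}\\
Convex & width $w$ & $\tilde\Theta(\min\{w^{1/3}T^{2/3},T^{3/4}\})$ & \textbf{here}$^*$ & \textbf{here}\\
Strongly convex & all, or $N$ vertices & $\Theta(T^{2/3})$ & known$^\dagger$ & \textbf{here}\\
Strongly convex & dimension $d$ & $\tilde\Theta(\min\{d,T^{2/3}\})$ & App.~\ref{app:low}$^\dagger$ & \textbf{here}\\
\hline
\end{tabular}
\caption{One linear optimization per round, with $N\ge T^6$ and $w\gtrsim\sqrt{\log T}$. The tilde hides powers of $\log T$. $^*$The $T^{3/4}$ term is due to \citet{HK12}. $^\dagger$The $T^{2/3}$ term is due to \citet{WZ21} and \citet{KG21}.}\label{tab}
\end{table}

The lower bounds are the main contribution. They allow randomization, unlimited computation and full knowledge of all past losses. They show that the exponent $2/3$ is the right one, and also that against an adaptive adversary it is not due to smoothness. What separates $T^{2/3}$ from $T^{3/4}$ for convex losses is the width of the set.

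\paragraph{Techniques.} The hard sets are products of two factors. The first is a \emph{staircase}, on which the best point takes $P$ orthogonal steps of length $\eps$. Each step makes the earlier oracle answers obsolete. The second is a simplex, whose center cannot be approximated to within $\eps$ by fewer than $\eps^{-2}$ vertices. An oracle answer is a vertex of both factors at once, so the two costs multiply and $P\eps^{-2}$ calls are needed. It remains to fit a long staircase into a small set. We hide $P\approx1/\eps$ steps in a polytope with polynomially many vertices. The total squared displacement is then only $\eps$, so the losses can be made strongly convex for free.

The natural loss in this construction is a distance, which is not smooth. We replace it by a quadratic whose linear term the adversary updates by online gradient ascent. The regret of this ascent cancels against the curvature of the quadratic, and the learner is charged the full distance.

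\paragraph{Paper structure.} Section~\ref{sec:setting} fixes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:reduction} turns any staircase into a regret lower bound, and Section~\ref{sec:stairs} builds two staircases. Section~\ref{sec:upper} analyzes the matching algorithm. Routine arguments are in the appendix.

\subsection{Related Work}

\paragraph{Offline lower bounds.} That a combination of $k$ vertices of the simplex has norm at least $1/\sqrt k$ is the basis of the lower bounds for conditional gradient methods in \citet{Jag13} and \citet{Lan13}. We use this fact once per step of the staircase.

\paragraph{Online lower bounds.} \citet{Sin26} proves $\Omega(T^{3/4})$ for deterministic learners and linear losses. \citet{Agg26} determines the dimension-free trade-off between regret and oracle calls. The closest work is \citet{WGKT26}. They prove $\Omega(T^{3/4})$ for span methods on a simplex, and for all learners in dimension of order $T^{7/2}$, by rotating the simplex and adding a small ball as a decoy. Section~\ref{sec:chain} borrows their idea of a decoy, in a form with few vertices. To our knowledge, bounds in terms of the width or the number of vertices, and the tight bound for strongly convex losses, were not known.

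\paragraph{Online upper bounds.} Our algorithm follows \citet{HM20} in sampling many perturbed leaders \citep{KV05}, and uses the Gaussian potential of \citet{ALST14}. The difference is that it reweights the samples within each block. Regret $\sqrt T$ is possible under other conditions, for instance on polytopes with a dependence on the dimension and on a geometric condition number \citep{GH16}, or with a membership oracle \citep{Mha22}. Cutting-plane methods simulate a projection with $\tilde O(d)$ linear optimizations \citep{GLS88,NOR10}, which together with blocking gives regret $\tilde O(\sqrt{dT})$. The barrier studied here therefore concerns dimensions that grow with $T$.

\section{Problem Setting}\label{sec:setting}

In round $t=1,\dots,T$ the learner plays $x_t\in\K\subset\R^d$. The adversary picks a loss $f_t$ as a function of $x_1,\dots,x_{t-1}$, without seeing $x_t$, and the whole function $f_t$ is then revealed. An \emph{oblivious} adversary fixes all losses in advance. The regret is
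\[
\mathcal R_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\K}\sum_{t=1}^Tf_t(u).
\]
Norms are Euclidean. We write $c,C$ for positive absolute constants, small and large respectively.

\begin{assumption}\label{as}
The set $\K$ is convex, compact and contained in the ball of radius $D$ around the origin. The losses are convex and $G$-Lipschitz on this ball.
\end{assumption}

By rescaling we may fix $D=2$ and $G=4$, and we do so whenever $D$ and $G$ do not appear. The support function and the Gaussian width of $\K$ are $h_\K(y)=\max_{x\in\K}\ip yx$ and $w(\K)=\E\,h_\K(Z)$, where $Z\sim N(0,I)$.

\paragraph{Linear Optimization Oracle.} A call with input $y$ returns a point $\Or(y)\in\K$ with $\ip y{\Or(y)}=h_\K(y)$. The learner knows $T$, $d$ and a class of sets containing $\K$, but not $\K$ itself. Its plays must be feasible almost surely for every set in the class, every valid oracle and every adversary. We consider three classes of sets satisfying Assumption~\ref{as}:
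\begin{itemize}
\item $\Poly_N$, the convex hulls of at most $N$ points, in any dimension;
\item $\Width_w$, the sets with $w(\K)\le w$, in any dimension;
\item $\Dim_d$, the subsets of $\R^d$.
\end{itemize}
A set in $\Poly_N$ has width at most $D\sqrt{2\ln N}$. Feasibility has the following standard consequence, proved in Appendix~\ref{app:misc}.

\begin{lemma}\label{lem:hull}
Let $V$ be finite, let $\K=\conv V$ belong to one of these classes, and let the oracle answer in $V$. Then almost surely each $x_t$ is a convex combination of the answers received so far.
\end{lemma}

\section{Algorithm and Main Theorems}\label{sec:main}

The lower bound restricts only the total number $Q$ of calls, which the learner may distribute over the rounds as it likes.

\begin{theorem}\label{thm:lower}
Let $Q\ge T\ge2$ and $0\le\alpha\le\beta\le1$, and suppose that
\begin{equation}\label{eq:range}
Q^{-1/2}\le\eps\le c\,\min\left\{Q^{-1/4},\ (\alpha Q)^{-1/3},\ \beta T/Q\right\}.
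\end{equation}
Consider any one of the following classes:
\begin{enumerate}
\item[(a)] $\Width_w$, where $w\ge C\sqrt{\ln Q}$ and $\eps\le c(w/Q)^{1/3}$;
\item[(b)] $\Dim_d$, where $d\ge C/\eps^2$;
\item[(c)] $\Poly_N$, where $N\ge(CQ)^{5s}$ and $\eps\le c(\sqrt s/Q)^{1/3}$ for an integer $1\le s\le Q$.
\end{enumerate}
For every learner for this class that makes at most $Q$ calls, there are a set in the class, an oracle, and an adversary with $\beta$-smooth, $\alpha$-strongly convex quadratic losses such that
\[
\E[\mathcal R_T]\ge\eps T/20 .
\]
For $\alpha=\beta=1$ the losses are $\frac12\|x-z_t\|^2$ with $\|z_t\|\le2$. If smoothness is not required, an oblivious adversary forces the same bound with $\alpha$-strongly convex losses.
\end{theorem}

Algorithm~\ref{alg} matches this bound. It works in blocks of $k$ rounds. In each block it draws $k$ perturbed leaders, and in the next block it treats them as experts. Besides one oracle call and one subgradient, a round takes $O(kd)$ time.

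\begin{algorithm}[h]
\caption{Hedge over Perturbed Leaders}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} even block size $k$; set $\sigma=4kG\sqrt{\ln(ek)}$, $\eta=1/(GD\sqrt k)$, $S_0=0$
\FOR{block $b=1,2,\dots$}
\STATE let $\pi$ be the uniform distribution on $\{1,\dots,k\}$
\FOR{$i=1$ \TO $k$, with $t=(b-1)k+i$}
\STATE draw $Z\sim N(0,I)$ and set $v^{b+1}_i=\Or(S_{b-1}+\sigma Z)$
\STATE play $x_t=\sum_j\pi_jv^b_j$ (in block $1$, all $v^1_j$ equal the first oracle answer)
\STATE take $\nabla_t\in\partial f_t(x_t)$ and update $\pi_j\propto\pi_j\exp(-\eta\ip{\nabla_t}{v^b_j})$
\ENDFOR
\STATE set $A_b=-\sum_{t\in\text{block }b}\nabla_t$ and $S_b=S_{b-1}+A_b$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, and even if the adversary sees $x_t$ before choosing $f_t$, Algorithm~\ref{alg} satisfies
\[
\E[\mathcal R_T]\le4kG\,w(\K)\sqrt{\ln(ek)}+2kGD+\frac{12\,GDT}{\sqrt k}.
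\]
\end{theorem}

\begin{corollary}\label{cor}
Let $T,d\ge C$, $N\ge T^6$ and $w\ge C\sqrt{\ln T}$. With one call per round, the minimax expected regret is as follows. Each statement holds both with and without the requirement that the losses be $1$-smooth.
\begin{enumerate}
\item[(i)] On $\Width_w$ it is within a factor $O(\log^{1/6}T)$ of $\min\{w^{1/3}T^{2/3},T^{3/4}\}$.
\item[(ii)] On $\Poly_N$ it is within a factor $O(\log^{1/6}T)$ of $\min\{(\log N)^{1/6}T^{2/3},T^{3/4}\}$.
\item[(iii)] For $1$-strongly convex losses it is $\Theta(T^{2/3})$, both on $\Poly_N$ and over all sets.
\item[(iv)] For $1$-strongly convex losses on $\Dim_d$ it is $\Omega(\min\{d,T^{2/3}\})$ and $O(\min\{d\log^2T,T^{2/3}\})$.
\end{enumerate}
\end{corollary}

Part (b) of Theorem~\ref{thm:lower} also gives regret $\Omega(T^{3/4})$ for smooth losses in dimension $O(\sqrt T)$. A guarantee of the form $d^aT^{2/3}$ therefore needs $a\ge1/6$. Since $w(\K)\le D\sqrt d$, Theorem~\ref{thm:upper} attains $a=1/6$ up to a logarithm.

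\begin{remark}\label{rem:ospf}
The reweighting in Algorithm~\ref{alg} is necessary. The algorithm OSPF of \citet{HM20} holds a plain average of $k=T^{1/3}$ perturbed leaders fixed for $k$ rounds. An adaptive adversary learns this average in the first round of the block, and can force regret $\Omega(T^{5/6})$ with linear losses on $[-1,1]$ (Appendix~\ref{app:misc}). Their one-call bound should thus be read as a bound against oblivious adversaries. Their analysis of the unblocked algorithm is not affected.
\end{remark}

\section{Lower Bounds via Staircases}\label{sec:reduction}

Fix $\eps$, $Q$, and an integer $P$ with $P\eps^2\le1$.

\begin{definition}\label{def}
A \emph{staircase} with constant $\kappa\ge1$ is a random object consisting of a finite set $V\subset\R^n$ of vectors of norm at most $\sqrt2$, an oracle for $\conv V$ that answers in $V$, orthonormal vectors $\theta_1,\dots,\theta_P$, and subsets $U_1,\dots,U_P\subset V$. Write $c_p=\eps(\theta_1+\dots+\theta_p)$, and let $\Pi_p$ be the orthogonal projection onto the span of $\theta_1,\dots,\theta_p$. We require:
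\begin{enumerate}
\item[(S1)] $\dist(c_P,\conv V)\le\eps/1000$.
\item[(S2)] If a convex combination $y$ of $V$ puts total weight $\lambda$ on $U_p$, then $\|\Pi_py-c_p\|\ge\eps(1-\lambda)$.
\item[(S3)] Consider any randomized procedure that makes at most $Q$ calls over $P$ stages, and in stage $p$ sees only $\theta_1,\dots,\theta_p$ and the earlier answers. Let $k_p$ count the calls of stages $1,\dots,p$ whose answer lies in $U_p$. Then $\sum_pk_p\le\kappa Q$ with probability at least $1/2$.
\end{enumerate}
\end{definition}

Thus $U_p$ contains the points that are useful at step $p$, and an average answer is useful for only $\kappa$ steps. The next lemma lets smooth losses charge the learner for the distance in (S2). Its update is the multiplier step of the augmented Lagrangian method, analyzed as in \citet{Zin03}.

\begin{lemma}\label{lem:smooth}
Let $y_1,\dots,y_\ell$ be any vectors and $\beta>0$. Put $q_1=0$, and let $q_{t+1}$ be the projection of $q_t+\beta y_t$ onto the unit ball. Then
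\[
\sum_{t=1}^\ell\Big(\ip{q_t}{y_t}+\frac\beta2\|y_t\|^2\Big)\ge\Big\|\sum_{t=1}^\ell y_t\Big\|-\frac1{2\beta}.
\]
\end{lemma}

\begin{proof}
For $\|q\|\le1$ we have $\|q_{t+1}-q\|^2\le\|q_t-q\|^2+2\beta\ip{q_t-q}{y_t}+\beta^2\|y_t\|^2$. Sum over $t$, divide by $2\beta$, and maximize over $q$.
\end{proof}

\begin{proposition}\label{prop}
Take a staircase with constant $\kappa$, and let $\K=\conv V\times\Delta_M$, where $\Delta_M$ is the probability simplex on $M=\lceil10^6/\eps^2\rceil$ coordinates. Suppose that $\K$ always belongs to the learner's class, that $0\le\alpha\le\beta\le1$, and that
\begin{equation}\label{eq:P}
2\kappa Q\eps^2\le P\le\min\left\{\frac1{\eps^2},\ \frac1{50\alpha\eps},\ \frac{\beta\eps T}{50}\right\}.
\end{equation}
Then the conclusions of Theorem~\ref{thm:lower} hold for some realization of the staircase. The regret is attained against a point $u\in\K$ that is fixed before the game.
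\end{proposition}

\begin{proof}
Points of $\K$ have norm at most $\sqrt3$. The oracle for $\K$ answers the two factors separately, using a fixed rule on the simplex. Put $\bar c_p=(c_p,0)$ and $\bar\Pi_p=\Pi_p\oplus I_M$. Since $P\le T$, we can divide the rounds into $P$ consecutive stages of lengths $\ell_p\ge T/(2P)$.

\emph{The adversary.} For $t$ in stage $p$ let $y_t=\bar\Pi_p(x_t-\bar c_p)$. Define $q_t$ as in Lemma~\ref{lem:smooth}, starting from zero in each stage. The loss is
\begin{equation}\label{eq:loss}
f_t(x)=\ip{q_t}{x-\bar c_p}+\frac\beta2\|\bar\Pi_p(x-\bar c_p)\|^2+\frac\alpha2\|(I-\bar\Pi_p)(x-\bar c_p)\|^2 .
\end{equation}
It is $\beta$-smooth and $\alpha$-strongly convex. As $\|q_t\|\le1$ and $\|\bar c_p\|\le1$, it is $4$-Lipschitz on the ball of radius $2$. For $\alpha=\beta=1$ it equals $\frac12\|x-(\bar c_p-q_t)\|^2$ up to an additive constant. The loss depends only on $\theta_1,\dots,\theta_p$ and on the plays before round $t$. Hence the learner and the adversary together form a procedure of the kind considered in (S3).

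\emph{The learner's loss.} Let $\bar x_p$ be the average play in stage $p$. The vector $q_t$ lies in the range of $\bar\Pi_p$, so $f_t(x_t)\ge\ip{q_t}{y_t}+\frac\beta2\|y_t\|^2$. Lemma~\ref{lem:smooth} gives, for every outcome,
\begin{equation}\label{eq:learner}
\sum_{t=1}^Tf_t(x_t)\ge\sum_{p=1}^P\ell_p\,\|\bar\Pi_p(\bar x_p-\bar c_p)\|-\frac P{2\beta}.
\end{equation}
By Lemma~\ref{lem:hull}, $\bar x_p$ is a convex combination of answers from stages $1,\dots,p$. Let $\lambda$ be the weight on the $k_p$ answers whose first component lies in $U_p$. The simplex component of $\bar x_p$ is nonnegative and has mass at least $\lambda$ on a set of at most $k_p$ coordinates. If $k_p\le\eps^{-2}$, its norm is therefore at least $\lambda\eps$. Together with (S2), this yields
\[
\|\bar\Pi_p(\bar x_p-\bar c_p)\|^2\ge\eps^2(1-\lambda)^2+\eps^2\lambda^2\ge\eps^2/2 .
\]
On the event in (S3), at most $\kappa Q\eps^2\le P/2$ stages have $k_p>\eps^{-2}$. The terms of the sum on the right of \eqref{eq:learner} are always nonnegative, so by \eqref{eq:P},
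\[
\E\sum_tf_t(x_t)\ge\frac12\cdot\frac P2\cdot\frac T{2P}\cdot\frac\eps{\sqrt2}-\frac P{2\beta}\ge\frac{\eps T}{12}-\frac{\eps T}{100}.
\]

\emph{The comparator's loss.} We have $\bar\Pi_p(\bar c_P-\bar c_p)=0$, so $f_t(\bar c_P)=\frac\alpha2(P-p)\eps^2\le\eps/100$. Let $u\in\K$ consist of the point provided by (S1) and the center of $\Delta_M$. The center has norm at most $\eps/1000$, so $\|u-\bar c_P\|\le\eps/500$ and $f_t(u)\le\eps/100+\eps/125$. The expected regret against $u$ is thus at least
\[
\Big(\frac1{12}-\frac2{100}-\frac1{125}\Big)\eps T\ge\frac{\eps T}{20}.
\]
This is an average over the staircase, so it holds for some realization.

For the oblivious statement use $f_t(x)=\|\bar\Pi_p(x-\bar c_p)\|+\frac\alpha2\|x-\bar c_p\|^2$, which is also $4$-Lipschitz. Then \eqref{eq:learner} follows from the triangle inequality, and $f_t(\bar c_P)$ is unchanged.
\end{proof}

\section{Two Staircases}\label{sec:stairs}

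\subsection{The Cube}

In the first staircase the set is known, and only the signs of the steps are random.

\begin{lemma}\label{lem:cube}
There is a staircase with $V=\{-\eps,\eps\}^P$ and $\kappa=2+4e^8$.
\end{lemma}

\begin{proof}
Fix any oracle that answers in $V$, and let $\theta_p=\pm e_p$ with independent uniform signs. Then $c_P\in V$, which gives (S1). For $v\in V$ and $1\le j\le p$, let $\xi_{p,j}(v)\in\{0,1\}$ indicate that $\ip v{\theta_{p+1-j}}=-\eps$. Define
\[
U_p=\Big\{v\in V:\ \sum_{j=1}^p\frac{\xi_{p,j}(v)}j<1\Big\}.
\]
The vector $a=\sum_{j\le p}\theta_{p+1-j}/j$ lies in the range of $\Pi_p$ and has norm less than $2$. Moreover $\ip a{c_p-v}=2\eps\sum_j\xi_{p,j}(v)/j$, which is nonnegative on $V$ and at least $2\eps$ outside $U_p$. For $y$ as in (S2) we get $2\|c_p-\Pi_py\|\ge\ip a{c_p-y}\ge2\eps(1-\lambda)$, as required.

For (S3), condition on the history up to an answer $v$ received in stage $r$. The signs of $\theta_{r+1},\dots,\theta_P$ are still independent and uniform. So for $p=r+m$ with $m\ge1$, the variables $\xi_{p,1}(v),\dots,\xi_{p,m}(v)$ are independent fair bits. By the exponential Markov inequality and $\cosh x\le e^{x^2/2}$,
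\[
\Pr[v\in U_{r+m}]\le e^4\prod_{j=1}^m\frac{1+e^{-4/j}}2=e^4\prod_{j=1}^me^{-2/j}\cosh(2/j)\le\frac{e^{4+\pi^2/3}}{m^2}\le\frac{e^8}{m^2}.
\]
Each call therefore contributes at most $1+2e^8$ to $\E\sum_pk_p$, and Markov's inequality gives (S3).
\end{proof}

The argument does not use how a vertex is selected. The resulting bound therefore also applies to a method that knows $\K$, picks any $Q$ vertices over the course of the game, and plays convex combinations of those picked so far.

\subsection{The Hidden Chain}\label{sec:chain}

The cube has $2^P$ vertices because it contains every possible future of the staircase. We now keep only the true future, and hide it behind decoy coordinates that the oracle prefers.

\begin{lemma}\label{lem:chain}
Let $s\ge1$ be an integer, and suppose that $P\eps\le\sqrt s$ and $\eps\ge Q^{-1/2}$. There is a staircase with $\kappa=1$ and $|V|\le(P+1)(10^6QPs)^s$.
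\end{lemma}

\begin{proof}
Let $n=P+10^6QPs$. Draw distinct indices $i_1,\dots,i_P\in[n]$ uniformly at random, set $\theta_p=e_{i_p}$, and let $J$ be the set of all other indices. For a \emph{level} $0\le p\le P$ and a set $I\subset J$ of size $s$, define
\[
v_{p,I}=c_p+b_p\mathbf 1_I,\qquad b_p=\frac1{\sqrt s}-\frac{p\eps}s\ge0,
\]
where $c_0=0$. Let $V$ be the set of these points, and $U_p$ the set of those of level at least $p$. Their squared norms are at most $P\eps^2+1\le2$.

The average of $v_{P,I}$ over $I$ is $c_P+b_P\frac s{|J|}\mathbf 1_J$. Its distance from $c_P$ is at most $\sqrt{s/|J|}\le\eps/1000$, which is (S1). Coordinate $i_p$ equals $\eps$ on $U_p$ and $0$ on $V\setminus U_p$, which gives (S2).

On input $y$, the oracle takes the set $I^*$ of the $s$ largest coordinates of $y$ in $J$, breaking ties by index. As $b_p\ge0$, this set is optimal at every level. The oracle returns $v_{p,I^*}$ for the smallest optimal level $p$. Climbing one level changes the objective by
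\begin{equation}\label{eq:climb}
\ip y{v_{r,I^*}-v_{r-1,I^*}}=\eps\Big(y_{i_r}-\frac1s\sum_{j\in I^*}y_j\Big).
\end{equation}

For a call $y$ in stage $p$, let $I_p(y)$ be the set of the $s$ largest coordinates of $y$ outside $\{i_1,\dots,i_p\}$, with the same rule for ties. Say that the call is \emph{safe} if $I_p(y)$ contains none of $i_{p+1},\dots,i_P$. For a safe call we have $I^*=I_p(y)$, and \eqref{eq:climb} is nonpositive for all $r>p$. The answer is then the first maximizer among the points $c_r+b_r\mathbf 1_{I_p(y)}$, $r=0,\dots,p$. This is a function of $y$ and $i_1,\dots,i_p$ alone.

Consider a modified run in which every call is answered by this function, and at most $Q$ calls are allowed. In the modified run, a query $y$ of stage $p$ is determined by $i_1,\dots,i_p$ and the coins of the procedure. Given these, each later index is uniform over $n-p\ge|J|$ values. So the call is unsafe with probability at most $Ps/|J|$, and all calls are safe with probability at least $1-10^{-6}$. On that event the true run coincides with the modified one, by induction on the calls. No answer from a stage before $p$ then lies in $U_p$, so $\sum_pk_p\le Q$. This proves (S3).
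\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\kappa=2+4e^8$, which is valid for both staircases, and let $P=\lceil2\kappa Q\eps^2\rceil$. Since $Q\eps^2\ge1$, we have $P\le3\kappa Q\eps^2$. For small enough $c$, the three upper bounds in \eqref{eq:range} imply the three upper bounds in \eqref{eq:P}. In particular $P\le Q$. Also $M\le2\cdot10^6/\eps^2\le2\cdot10^6Q$. By Proposition~\ref{prop}, it remains to check that $\K$ lies in the class.

For (a) and (b) use the cube. The width of $\K$ is at most $P\eps+\sqrt{2\ln M}\le3\kappa Q\eps^3+\sqrt{2\ln M}$, which is at most $w$ under the conditions of (a). The dimension is $P+M\le3\cdot10^6/\eps^2$, and for (b) we pad with zero coordinates.

For (c) use the chain, which is allowed because $P\eps\le3\kappa Q\eps^3\le\sqrt s$. The set $\K$ is the hull of $|V|M\le4\cdot10^6Q^2(10^6Q^3)^s\le(CQ)^{5s}$ points.
\end{proof}

\section{Upper Bound via Reweighting}\label{sec:upper}

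Let $\Phi(S)=\E\,h_\K(S+\sigma Z)$. This function is convex, differentiable and $D$-Lipschitz, with $\Phi\ge h_\K$ and $\Phi(0)=\sigma w(\K)$. Since $h_\K$ is differentiable almost everywhere, $\nabla\Phi(S)=\E\,\Or(S+\sigma Z)$. The adversary may choose its gradients after seeing the samples, so we need a statement that holds for all nearby points and all directions at once.

\begin{lemma}\label{lem:cover}
Fix $S$, and let $v_1,\dots,v_k$ be independent copies of $v=\Or(S+\sigma Z)$. There is a random variable $\zeta\ge0$ with $\E\zeta\le10D/\sqrt k$ such that, for all $A$ and all $\|\Delta\|\le2kG$,
\[
\ip A{\nabla\Phi(S+\Delta)}\le\max_{I\subset[k],\,|I|=k/2}\ \frac2k\sum_{j\in I}\ip A{v_j}+\zeta\|A\|.
\]
\end{lemma}

\begin{proof}
Define
\[
\zeta_0=\sup_{\|a\|\le1,\,|\tau|\le D}\Big\{\E(\ip av-\tau)_+-\frac1k\sum_j(\ip a{v_j}-\tau)_+\Big\}\ge0 .
\]
By symmetrization and the contraction principle \citep[Chapter 4]{LT91}, with independent uniform signs $\omega_j$,
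\[
\E\zeta_0\le\frac2k\,\E\Big[\Big\|\sum_j\omega_jv_j\Big\|+D\Big|\sum_j\omega_j\Big|\Big]\le\frac{4D}{\sqrt k}.
\]
Let $\rho=\|\Delta\|/\sigma\le1/(2\sqrt{\ln(ek)})$ and $L=\exp(\ip Z\Delta/\sigma-\rho^2/2)$. A Gaussian change of measure gives $\E L=1$ and $\nabla\Phi(S+\Delta)=\E[Lv]$. For a standard normal $g$ it also gives
\[
\E[L\mathbf 1_{L>2}]=\Pr[\rho g+\rho^2/2>\ln2]\le\Pr[\rho g>1/2]\le1/\sqrt k .
\]
We may assume $\|A\|=1$. For every $|\tau|\le D$,
\begin{align*}
\ip A{\nabla\Phi(S+\Delta)}=\tau+\E[L(\ip Av-\tau)]
&\le\tau+2\,\E(\ip Av-\tau)_++\frac{2D}{\sqrt k}\\
&\le\tau+\frac2k\sum_j(\ip A{v_j}-\tau)_++2\zeta_0+\frac{2D}{\sqrt k}.
\end{align*}
Choose $\tau$ to be the $(k/2)$-th largest of the numbers $\ip A{v_j}$. The first two terms then add up to the average of the $k/2$ largest, as in the formula of \citet{RU00}. Take $\zeta=2\zeta_0+2D/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
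Let $\Gamma_b=-\sum_{t\in\text{block }b}\ip{\nabla_t}{x_t}$. Consider a block $b\ge2$, where the last block may be incomplete. Its experts were drawn with $S=S_{b-2}$, using Gaussians independent of $S_{b-2}$. Let $\zeta_b$ be the variable from Lemma~\ref{lem:cover}. Since $\|A_{b-1}+rA_b\|\le2kG$ for $r\in[0,1]$,
\[
\Phi(S_b)-\Phi(S_{b-1})=\int_0^1\ip{A_b}{\nabla\Phi(S_{b-1}+rA_b)}\,dr\le\max_{|I|=k/2}\frac2k\sum_{j\in I}\ip{A_b}{v^b_j}+kG\zeta_b .
\]
The experts' gains in a round lie in $[-GD,GD]$. For any $I$ of size $k/2$, Jensen's inequality and then Hoeffding's lemma give
\[
\frac2k\sum_{j\in I}\ip{A_b}{v_j^b}-\frac{\ln2}\eta\le\frac1\eta\ln\Big(\frac1k\sum_{j=1}^ke^{\eta\ip{A_b}{v_j^b}}\Big)\le\Gamma_b+\frac{\eta kG^2D^2}2 .
\]
Hence $\E[\Phi(S_b)-\Phi(S_{b-1})-\Gamma_b]\le12GD\sqrt k$. There are at most $T/k$ such blocks, and for $b=1$ the same difference is at most $2kGD$. If $B$ is the last block, convexity of the losses gives
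\[
\mathcal R_T\le h_\K(S_B)-\sum_b\Gamma_b\le\Phi(0)+\sum_b\big(\Phi(S_b)-\Phi(S_{b-1})-\Gamma_b\big).
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
\emph{Upper bounds.} Online Frank-Wolfe has regret $O(T^{3/4})$ on every set \citep{HK12}. For (i) we may therefore assume $w\le T^{1/4}$. Theorem~\ref{thm:upper} with $k=2\lceil(T/(w\sqrt{\ln T}))^{2/3}\rceil$ then gives $O(w^{1/3}T^{2/3}\log^{1/6}T)$. Part (ii) follows with $w=D\sqrt{2\ln N}$. For $1$-strongly convex losses, \citet{WZ21} and \citet{KG21} give deterministic algorithms with one call per round and regret $O(T^{2/3})$ on every set. The bound $O(d\log^2T)$ is proved in Appendix~\ref{app:low}.

\emph{Lower bounds.} Apply Theorem~\ref{thm:lower} with $Q=T$, $\beta=1$ and the largest permitted $\eps$. This is $\Omega(T^{-1/3})$, so it exceeds $T^{-1/2}$ for large $T$. For (i) use (a) with $\alpha=0$. For (ii) use (c) with $\alpha=0$ and $s=\min\{T,\lfloor\ln N/(6\ln T)\rfloor\}$. For (iii) use (c) with $\alpha=s=1$.

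For (iv), use (b) with $\alpha=1$ on the first $T'=\min\{T,\lfloor c'd^{3/2}\rfloor\}$ rounds, where $c'$ is a small constant. The learner makes at most $T'$ calls in these rounds, and has regret $\Omega(T'^{2/3})$ against the point $u$ of Proposition~\ref{prop}. In the remaining rounds the adversary plays $\frac12\|x-u\|^2$, which cannot lower the regret against $u$.
\end{proof}

\section{Discussion}

Smoothness, strong convexity and a small number of vertices, even taken together, do not bring projection-free online learning below regret $T^{2/3}$. Strong convexity alone reaches this rate, and so does a small number of vertices, up to logarithms.

\citet{HM20} also measure an algorithm by the total number $T_\eps$ of gradient and oracle calls it needs for average regret $\eps$, and ask whether their $\eps^{-3}$ dependence for smooth losses is tight. It is, already on polytopes with $\mathrm{poly}(1/\eps)$ vertices, and however the calls are divided among the rounds. Indeed, the classical $\Omega(\sqrt T)$ bound forces $T=\Omega(\eps^{-2})$. For such $T$, Theorem~\ref{thm:lower}(c) with $s=1$, and with $40\eps$ in place of $\eps$, excludes a budget equal to a small multiple of $\eps^{-3}$.

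Our results have three limits. The bounds for smooth losses use an adaptive adversary. They need a smoothness constant at least proportional to the average regret, so they do not cover linear losses. Finally, they are worst-case statements over classes of sets, and a particular known set may admit faster methods.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2014)]{ALST14}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In \emph{COLT}, 2014.

\bibitem[Aggarwal(2026)]{Agg26}
V.~Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

\bibitem[Bubeck(2015)]{Bub15}
S.~Bubeck. Convex optimization: Algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8(3--4), 2015.

\bibitem[Garber and Hazan(2016)]{GH16}
D.~Garber and E.~Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. \emph{SIAM Journal on Optimization}, 26(3), 2016.

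\bibitem[Gr\"otschel et~al.(1988)]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Hazan et~al.(2007)]{HAK07}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem[Hazan and Kale(2012)]{HK12}
E.~Hazan and S.~Kale. Projection-free online learning. In \emph{ICML}, 2012.

\bibitem[Hazan and Minasyan(2020)]{HM20}
E.~Hazan and E.~Minasyan. Faster projection-free online learning. In \emph{COLT}, 2020.

\bibitem[Jaggi(2013)]{Jag13}
M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[Kretzu and Garber(2021)]{KG21}
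B.~Kretzu and D.~Garber. Revisiting projection-free online learning: the strongly convex case. In \emph{AISTATS}, 2021.

\bibitem[Lan(2013)]{Lan13}
G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Mhammedi(2022)]{Mha22}
Z.~Mhammedi. Efficient projection-free online convex optimization with membership oracle. In \emph{COLT}, 2022.

\bibitem[Nemirovski et~al.(2010)]{NOR10}
A.~Nemirovski, S.~Onn, and U.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35(1), 2010.

\bibitem[Rockafellar and Uryasev(2000)]{RU00}
R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2(3), 2000.

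\bibitem[Sinha(2026)]{Sin26}
M.~Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.

\bibitem[Wan and Zhang(2021)]{WZ21}
Y.~Wan and L.~Zhang. Projection-free online learning over strongly convex sets. In \emph{AAAI}, 2021.

\bibitem[Weibel et~al.(2026)]{WGKT26}
J.~Weibel, P.~Gaillard, W.~Koolen, and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

\bibitem[Zinkevich(2003)]{Zin03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proof of the upper bound in low dimension}\label{app:low}

The $O(d\log^2T)$ bound in Corollary~\ref{cor}(iv) combines standard tools. We count oracle calls only.

\paragraph{Projections.} Let $\|y\|\le D+G$. For a compact convex $H\subset\K$, put $\varphi_H(q)=\frac12\|q\|^2-\ip qy+h_H(q)$. Its minimum is $-\frac12\dist(y,H)^2$, attained in the ball of radius $2D+G$. One oracle call gives the value and a subgradient of $\varphi_\K$. For a convex function with values in $[-B,B]$ on a convex body in $\R^d$, the best of the first $m$ queries of the center of gravity method has error at most $2B(1-1/e)^{m/d}$ \citep[Theorem 2.1]{Bub15}.

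Run this method on $\varphi_\K$ over the ball for $m=O(d\log(1/\delta))$ calls, and let $H$ be the hull of the answers. The same run is a valid run on $\varphi_H$, and the two functions agree at the queries. So $\min\varphi_\K\le\min\varphi_H+\delta$, that is, $\dist(y,H)^2\le\dist(y,\K)^2+2\delta$. The point of $H$ nearest to $y$ is therefore within $\sqrt{2\delta}$ of the projection of $y$ onto $\K$.

\paragraph{Regret.} Use blocks of $m=O(d\log T)$ rounds, enough for a projection of accuracy $T^{-2}$. Run two copies of online gradient descent \citep{HAK07}, one on the odd blocks and one on the even blocks. Both start at the first oracle answer, and each computes its next projection while the other plays. Let $x_b$ be the point of one copy in its $b$-th block, and $F_b$ the average loss of that block. With step size $1/b$, strong convexity gives, for $u\in\K$,
\[
F_b(x_b)-F_b(u)\le\frac{b-1}2\|x_b-u\|^2-\frac b2\|x_{b+1}-u\|^2+\frac{G^2}{2b}+\frac{2Db}{T^2}.
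\]
The sum over $b$ is $O(\log T)$, and an incomplete last block costs $O(m)$. The total regret is $O(m\log T)=O(d\log^2T)$.

\section{Miscellaneous proofs}\label{app:misc}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
Suppose not. As $V$ is finite, there are a round $t$ and a set $V'\subset V$ such that, with positive probability, the answers so far form the set $V'$ and $x_t\notin\conv V'$. If $V'$ is empty, replace it by a single point of $V$ that differs from $x_t$ with positive probability on this event. (We ignore the trivial case $|V|=1$.) The set $\conv V'$ belongs to the same class. Give it an oracle that copies the oracle of $\K$ whenever that answer lies in $V'$, and keep the same adversary. On the event above the learner sees the same history, and plays an infeasible point. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:ospf}]
On $\K=[-1,1]$, the point that OSPF holds during a block is an average $x$ of $k$ signs. Given the past, these are independent with a common mean $\mu$. We have $\E x^2=\mu^2+(1-\mu^2)/k\ge\max\{\mu^2,1/k\}$ and $\E x^4\le C(\mu^4+k^{-2})$. By H\"older's inequality, $\E|x|\ge(\E x^2)^{3/2}/(\E x^4)^{1/2}\ge c/\sqrt k$.

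The adversary plays the zero loss before the first update and in each round where the point is updated. In all other rounds it plays $f_t(z)=\mathrm{sign}(x_{t-1})\,z$. The learner pays $(k-1)|x|$ per block, while the point $0$ pays nothing. The expected regret is $\Omega(T/\sqrt k)=\Omega(T^{5/6})$.
\end{proof}

\end{document}
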